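\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\bxi{{\boldsymbol\xi}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\cJ{{\mathcal J}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cA{{\mathcal A}}
\def\cQ{{\mathcal Q}}
\def\pd{{\mathsf p}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\err}{err}
\newcommand{\head}[1]{\medskip\noindent\textbf{\underline{\emph{#1}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Basins of attraction and generalization capacity\\ of the Hopfield-Hebbian dynamics}
\author{Claude}
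\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

A Hebbian network is trained on $M$ noisy examples, of quality $r$, of each of $\alpha n$ hidden archetypes. Its capacity is usually computed by asking whether a state close to an archetype stays close. To generalize, the network has to do more. It has to reach the archetype from a \emph{new example}, whose overlap with the archetype is only $r$. This depends on the size of the basin of attraction, whose order at small load has not, to our knowledge, been determined even for the classical Hopfield model.

We determine this order for the synchronous sign dynamics with binary patterns. In the classical model, a random cue of overlap $q\geq C\alpha^{3/4}$ leads to retrieval. If $q\leq0.68\,\alpha^{3/4}$, the overlap is at most $\alpha^{1/4}$ after any fixed number of steps. The same law holds for learned archetypes. For small $r$ and $M\geq r^{-10/3}$, the generalization capacity of the dynamics is of order $r^{4/3}$, a vanishing fraction of the load up to which the archetypes are locally retrievable.

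We also find the sharp threshold for the best first-order decoder that uses the Hebbian matrix. As $q\to0$ and $Mr^2\to\infty$, it is given by $q=(2/9)^{1/4}\alpha^{3/4}\big(1-\alpha/(Mr^4)\big)^{-3/2}$. The known spectral splitting point appears as the pole of this formula.

\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield-Hebbian dynamics; Basin of attraction; Generalization capacity}.

\section{Introduction}
\label{sec:intro}

An associative memory \cite{Hop82} needs a stable state near each pattern, and its dynamics must find that state from an imperfect cue. When the network learns from noisy examples, the data dictate how imperfect the cue is: a test example is as noisy as a training example. For poor data the cue is almost orthogonal to the target, and the second requirement can be much stronger than the first. This paper measures the difference.

\subsection{Prior work and contextualization}

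Throughout, $n$ is the number of neurons, $\alpha n$ is the number of patterns, and $q$ is the overlap of the cue with the target.

\head{Local retrieval:} The value $\alpha\approx0.138$ comes from the replica analysis of \cite{AGS85}. Rigorous results on exact and approximate retrieval go back to \cite{MPRV87,New88,KP88}. The free energy has recently been identified at all loads \cite{CCM26,ABCHIM26}, but it does not tell where a trajectory started far from a pattern goes.

\head{Transient dynamics:} The first steps of the synchronous dynamics were computed in \cite{GDM87}. The exact mean-field equations involve the whole history of the trajectory, and basins have mostly been studied by approximate closures and by simulation \cite{AM88,For88,Hor89,Oka95}. After one step the overlap is $\mathrm{erf}(q/\sqrt{2\alpha})$. Together with local error correction of the kind proved in \cite{KP88}, this gives retrieval for $q\geq C\sqrt\alpha$. We know of no earlier proof of retrieval for $q\ll\sqrt\alpha$ at linear load.

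\head{Archetype/example patterns:} Learning archetypes from examples was studied in \cite{Fon90} and more recently in \cite{Ale23,AglMFV26}. Agliari, Duarte Mour\~ao, Fachechi and Vivo \cite{AglMFV26} relate generalization to a splitting of the spectrum of the Hebbian matrix. For small $Mr^4$ their criterion reads $\alpha<(1+o(1))Mr^4$. They test it on the synchronous dynamics, including runs started from new examples. Stojnic \cite{Sto26}, whose paper is our starting point, estimates the capacity by first-level random duality, applied to the energy near an archetype. He compares the estimate with runs started at overlap $0.95$. Neither criterion depends on the cue.

\head{First-order methods:} Limits of iterations with Gaussian matrices are given by state evolution \cite{BM11,Yang20}. For other entries we use the tree counting and polynomial approximation ideas of \cite{BLM15,WZF24}. Bounds valid for all first-order methods originate in \cite{CMW20}. The work closest to our Theorem \ref{thm:opt} is that of Dudeja, Liu and Ma \cite{DLM24}. They identify the best iterative algorithm for a rank-one spike in rotationally invariant noise, by alternating spectral filters with divergence-free denoisers \cite{MP17}. We use the same design, although our matrix is not rotationally invariant. Such results say nothing about the success of the sign dynamics.

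\subsection{Our contributions}

Theorem \ref{thm:dyn} shows that the unmodified sign dynamics retrieves from $q\geq C\alpha^{3/4}$. Theorem \ref{thm:opt} shows that no first-order decoder can improve the exponent, and gives the best constant as a function of $M$ and $r$. Corollaries \ref{cor:gen} and \ref{cor:classical} state the consequences for generalization and for the classical model.

The exponent has the following explanation. Within two steps, the network turns the cue into a state that is almost entirely crosstalk, with signal-to-noise ratio $\rho\approx q/\sqrt\alpha$. As $\alpha\to0$ this ratio evolves by $\rho\mapsto\rho+\rho^3/3+\dots$. The cubic gain comes from the fourth cumulant of a binary variable, as in independent component analysis \cite{HO97}. A positive load perturbs each step by about $\sqrt\alpha\,\rho$. The gain wins when $\rho\gg\alpha^{1/4}$, that is, when $q\gg\alpha^{3/4}$.

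A proof has to follow a discontinuous dynamics for about $\alpha^{-1/2}$ steps. The gain per step is of order $\alpha^{3/4}$, while the direct bound on the feedback is of the larger order $\alpha^{1/2}$. We use the fact that the limiting single-neuron process is \emph{monotone}. This lets us compare the whole history with a convex barrier, one tangent line at a time.

\section{Mathematical preliminaries}
\label{sec:setup}

Fix $\alpha>0$, an integer $M\geq1$ and $r,q\in(0,1]$, and let $m=\lfloor\alpha n\rfloor$. The archetypes $\bxi^{(l)}$, $l\leq m$, are independent and uniform on $\{-1,1\}^n$. Each example $\g^{(l,k)}$, $k\leq M$, is obtained by multiplying the coordinates of $\bxi^{(l)}$ by independent signs of mean $r$. The target is $\bxi=\bxi^{(1)}$. The cue $\x(0)$ is obtained from $\bxi$ in the same way, with new signs of mean $q$. With $L=1+(M-1)r^2$, the Hebbian matrix and the dynamics are
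\begin{equation}\label{eq:dyn}
J=\frac1{Ln}\sum_{l=1}^m\sum_{k=1}^M\g^{(l,k)}\big(\g^{(l,k)}\big)^T-\frac{mM}{Ln}I,
\qquad \x(t+1)=\sign\big(J\x(t)\big).
\end{equation}
The diagonal of $J$ is zero, and $\sign(0)=1$. We write $\err(\x)$ for the fraction of coordinates in which $\x$ differs from $\bxi$. The limit $n\to\infty$ is always taken first, in probability. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\subsection{Basin of attraction and generalization capacity}

A new example is a cue with $q=r$. We define the generalization capacity of (\ref{eq:dyn}) as
\begin{equation}\label{eq:cap}
\alpha_g(M,r)=\sup\Big\{\alpha\ \Big|\ \liminf_{t\to\infty}\lim_{n\to\infty}\tfrac1n\bxi^T\x(t)\geq0.99\ \mbox{ when } q=r\Big\}.
\end{equation}

A \emph{first-order decoder} runs a fixed number of steps of the form
\begin{equation}\label{eq:dec}
\x(t)=f_t\big(\x(0),{\boldsymbol\omega},J\x(0),\dots,J\x(t-1)\big),\qquad t\geq1.
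\end{equation}
Here ${\boldsymbol\omega}$ is an independent vector of i.i.d.\ finite-valued seeds, and $f_t$ acts coordinatewise. Each $f_t$ is either Lipschitz, or bounded and almost everywhere continuous for the limiting law of its arguments. The functions and the number of steps may depend on $\alpha,M,r,q$, but not on $n$. The class contains (\ref{eq:dyn}), polynomial spectral filters and approximate message passing. Let $\ov(\alpha,M,r,q)$ be the supremum of $\lim_n\frac1n\bxi^T\x(t)$ over all decoders whose last vector $\x(t)$ lies in $[-1,1]^n$.

Near the archetype, the dynamics is controlled by the following version of the error correction argument of \cite{KP88}. It is proved in Appendix \ref{app:trap}. Put
\[
\sigma^2=\alpha+\frac1{Mr^2}+\frac{\alpha}{Mr^4}.
\]

\begin{lemma}\label{lem:trap}
There are absolute constants $c>0$ and $\delta_0\in(0,10^{-3}]$ with the following property. If $\sigma\leq c$, then with probability tending to one, every $\x\in\{-1,1\}^n$ with $\err(\x)\leq\delta_0$ satisfies
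\[
\err\big(\sign(J\x)\big)\leq\tfrac14\err(\x)+\tfrac12e^{-c/\sigma^2}\leq\delta_0 .
\]
\end{lemma}

\subsection{Single-neuron formulation}
\label{sec:limit}

Set
\[
a=\sqrt\alpha,\qquad \kappa=\frac{1-r^2}{L},\qquad b=1-\kappa=\frac{Mr^2}{L},\qquad \Delta=\kappa\sqrt{\alpha(M-1)},\qquad\theta=\frac\Delta b .
\]
Then
\begin{equation}\label{eq:par}
\kappa\leq\frac1{Mr^2},\qquad \Delta^2\leq\theta^2=\frac{\alpha}{Mr^4}\Big(1-\frac1M\Big)(1-r^2)^2 .
\end{equation}
The \emph{local variables} $(\xi,g_1,\dots,g_M,x_0,\omega)$ have the law of one coordinate of the target, its examples, the cue and the seed. Let $\zeta=\sum_kg_k/\sqrt{ML}$. We have
\begin{equation}\label{eq:zeta}
\mE\zeta^2=1,\qquad\mE\xi\zeta=\sqrt b,\qquad \mE e^{u\zeta}\leq e^{u^2},\qquad 1\leq\mE\zeta^4\leq3,\qquad\zeta\,\mE[\xi|\zeta]\geq0 .
\end{equation}
The third relation follows from Hoeffding's lemma given $\xi$. The fourth holds because every fourth mixed moment of the $g_k$ is at most the corresponding Gaussian moment. The last holds because $r>0$.

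Let $\cF_0$ be generated by the local variables. Write $H_t=L^2(\cF_t)$ and $H_{-1}=\{0\}$. Given $\cF_t$, take two independent isonormal Gaussian processes $W,V$ indexed by $H_t\ominus H_{t-1}$ and independent of $\cF_t$. Adjoin them to $\cF_t$ to obtain $\cF_{t+1}$. Let $H$ be the closure of $\bigcup_tH_t$, with $\la x,y\ra=\mE xy$.

By linearity, $W$ and $V$ become independent isonormal processes indexed by $H$, and they are independent of $\cF_0$. They are also isometries of $H$ into itself, with ranges orthogonal to each other and to $H_0$. Their adjoints map $H_t$ into $H_{t-1}$. Define
\begin{gather}
\phi(x)=W^*x+ax,\qquad\psi(x)=\kappa V^*x+\Delta x,\qquad\Theta(x)=aW^*x+\Delta V^*x,\nonumber\\
\cJ x=\la\zeta,x\ra\zeta+W\phi(x)+V\psi(x)+\Theta(x).\label{eq:J}
\end{gather}
The terms of $\cJ x$ are the signal, the crosstalk from other archetypes, the sampling noise, and the Onsager feedback. This is an operator form of the usual mean-field equations \cite{GDM87,Hor89}, analogous to the shift model of the Marchenko--Pastur law.

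\begin{proposition}\label{prop:limit}
For a first-order decoder, let $x_t=f_t(x_0,\omega,\cJ x_0,\dots,\cJ x_{t-1})$. For each fixed $t$, the empirical law of the coordinates of $(\bxi,{\boldsymbol\omega},(\x(s),J\x(s))_{s\leq t})$ converges in probability, in the quadratic Wasserstein distance, to the law of $(\xi,\omega,(x_s,\cJ x_s)_{s\leq t})$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:limit}.
\end{proof}

We abbreviate $\phi_t=\phi(x_t)$, $\psi_t=\psi(x_t)$, $\Theta_t=\Theta(x_t)$, and set
\[
\mu_t=\la\zeta,x_t\ra,\qquad N_t=W\phi_t+V\psi_t,\qquad\Sigma_t=\|N_t\|,\qquad Y_t=\mu_t\zeta+N_t .
\]
Thus $\cJ x_t=Y_t+\Theta_t$, and $(N_t)$ is a Gaussian sequence independent of $\cF_0$.

\begin{lemma}\label{lem:span}
For every decoder, $x_t$ is measurable with respect to $\cG_t=\sigma(x_0,\omega,Y_0,\dots,Y_{t-1})$, and there are real numbers $G_{ts}$ with
\begin{equation}\label{eq:G}
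(W^*x_t,V^*x_t)=\sum_{s<t}G_{ts}(\phi_s,\psi_s).
\end{equation}
Moreover, $\phi_t,\psi_t\in\mathrm{span}(x_0,\dots,x_t)$ and $\Theta_t\in\mathrm{span}(x_0,\dots,x_{t-1})$.
\end{lemma}
\begin{proof}
Use induction on $t$. Measurability follows from $\cJ x_s=Y_s+\Theta_s$ for $s<t$. If $(u,u')$ is orthogonal to all $(\phi_s,\psi_s)$ with $s<t$, then $Wu+Vu'$ is independent of $\cG_t$, hence orthogonal to $x_t$. This gives (\ref{eq:G}), and the last assertion follows.
\end{proof}

\section{Determining the basin of attraction}
\label{sec:main}

\begin{theorem}[Sign dynamics]\label{thm:dyn}
There are absolute constants $c,C>0$ such that the following holds. Assume that
\begin{equation}\label{eq:hyp}
q\geq C\alpha^{3/4},\qquad Mr^4\geq C\sqrt\alpha,\qquad Mr^{8/3}\geq C .
\end{equation}
Then there is $t_0\leq C/\sqrt\alpha$ such that, with probability tending to one as $n\to\infty$, the dynamics (\ref{eq:dyn}) satisfies
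\[
\err(\x(t))\leq\min\big\{10^{-3},\ 4^{t_0-t}+e^{-c/\sigma^2}\big\}\qquad\mbox{simultaneously for all } t\geq t_0 .
\]
\end{theorem}

Let $\nu=(9/2)^{1/3}q^{4/3}$, and let $\alpha_*$ be the unique root in $(0,Mr^4)$ of
\begin{equation}\label{eq:astar}
\alpha_*=\nu\Big(1-\frac{\alpha_*}{Mr^4}\Big)^2 .
\end{equation}

\begin{theorem}[All first-order decoders]\label{thm:opt}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following hold for $q\leq c_\epsilon$.
\begin{itemize}
\item[(a)] For all $M$ and $r$, if $\alpha\geq(1+\epsilon)\nu$, then $\ov\leq q^{1/3}$.
\item[(b)] If $Mr^2\geq1/c_\epsilon$ and $\alpha\geq(1+\epsilon)\alpha_*$, then $\ov\leq q^{1/3}$.
\item[(c)] If $Mr^2\geq1/c_\epsilon$ and $\alpha\leq(1-\epsilon)\alpha_*$, then $\ov\geq c_\epsilon$.
\end{itemize}
\end{theorem}

\subsection{Monotonicity of the single-neuron process}
\label{sec:mono}

In Sections \ref{sec:mono} and \ref{sec:proofdyn}, $x_{t+1}=\sign(Y_t+\Theta_t)$. We first check that the discontinuity causes no difficulty. Suppose that $x_t\in H_t\setminus H_{t-1}$, which is true for $t=0$. Then $\phi_t\in H_t\setminus H_{t-1}$, so $N_t$ has a nonzero Gaussian component independent of $\cF_t$. Hence $\mP(\cJ x_t=0)=0$ and $x_{t+1}\in H_{t+1}\setminus H_t$. By induction, Proposition \ref{prop:limit} applies, the $x_t$ are linearly independent, and $(N_0,\dots,N_t)$ is nondegenerate.

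Write
\[
\rho_t=\frac{\mu_t}{\Sigma_t},\qquad\Theta_t=\sum_{s<t}\Gamma_{ts}x_s,\qquad\Gamma_t'=\sum_{1\leq s<t}\Gamma_{ts},\qquad\Gamma_{00}=0 .
\]
Let $\pd$ be the standard normal density. Let $\upsilon$ be uniform on $[0,1]$ and $\varsigma$ a fair sign, independent of each other and of everything else. Define the gains
\begin{equation}\label{eq:chi}
\chi_t=\frac2{\Sigma_t}\,\mE\,\pd\Big(\rho_t\zeta+\frac{\Gamma_{t0}}{\Sigma_t}x_0\Big),\qquad
\bar\chi_t=\frac2{\Sigma_t}\,\mE\,\zeta^2\pd\Big(\upsilon\rho_t\zeta+\frac{\Gamma_{t0}}{\Sigma_t}\varsigma\Big).
\end{equation}
Both are at most $1/\Sigma_t$. The first governs the crosstalk and the second governs the signal.

\begin{lemma}\label{lem:mono}
All $\Gamma_{ts}$ are nonnegative. There are numbers $\bar G_{t+1,s}\geq0$ such that
\begin{equation}\label{eq:super}
\mu_{t+1}\geq\sum_{s\leq t}\bar G_{t+1,s}\,\mu_s
\end{equation}
and
\begin{equation}\label{eq:onestep}
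\|W^*x_{t+1}-\chi_t\phi_t\|+\|V^*x_{t+1}-\chi_t\psi_t\|+\Big\|\sum_{s\leq t}\bar G_{t+1,s}\phi_s-\bar\chi_t\phi_t\Big\|\leq C\frac{\Gamma_t'}{\Sigma_t}.
\end{equation}
In particular, $\mu_t\geq0$ for all $t$.
\end{lemma}
\begin{proof}
We have $x_t=F_t(x_0,Y)$, where, for $x=\pm1$ and a real sequence $y$,
\[
F_0(x,y)=x,\qquad F_{t+1}(x,y)=\sign\Big(y_t+\sum_{s<t}\Gamma_{ts}F_s(x,y)\Big).
\]
The function $\bar F_t(x,z)=\mE F_t(x,z+N)$ is smooth in $z$. Since ties have probability zero, $\bar F_t(-x,-z)=-\bar F_t(x,z)$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\mE\big[F_t(x,z+N)\,Wu\big]=\sum_{s<t}\partial_s\bar F_t(x,z)\la\phi_s,u\ra,\qquad u\in H,
\end{equation}
and the same identity holds with $V,\psi_s$. So (\ref{eq:G}) holds with $G_{ts}=\mE\,\partial_s\bar F_t(x_0,\zeta\mu)$, where $\mu=(\mu_s)_s$.

Suppose that the rows of $\Gamma$ and $G$ before row $t$ are nonnegative. Then $F_t$ is nondecreasing in all its arguments, so $G_{ts}\geq0$. By (\ref{eq:G}) and induction, $\phi_t$, $\psi_t$ and $\Theta_t$ are nonnegative combinations of the $x_s$. Thus $\Gamma\geq0$, and every $F_t$ is nondecreasing.

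Write $\bar F_{t+1}(x,z)=A(z)+xD(z)$. Then $D\geq0$, and $A$ is nondecreasing with $A(0)=0$. By (\ref{eq:zeta}), $\zeta\mE[x_0|\zeta]=q\zeta\mE[\xi|\zeta]\geq0$. Therefore
\[
\mu_{t+1}\geq\mE\,\zeta A(\zeta\mu)=\sum_{s\leq t}\mu_s\,\mE\,\zeta^2\partial_sA(\upsilon\zeta\mu).
\]
This is (\ref{eq:super}) with $\bar G_{t+1,s}=\mE\,\zeta^2\partial_s\bar F_{t+1}(\varsigma,\upsilon\zeta\mu)$. The last identity is the zero-bias transformation of \cite{GR97}.

For (\ref{eq:onestep}), fix $x,z$ and put $h=z_t+\Gamma_{t0}x$. The variable $F_{t+1}(x,z+N)$ equals $\sign(h+N_t)$ unless $|h+N_t|\leq\Gamma_t'$. If $\|u\|=1$, then $\mE[|Wu|\,|\,N_t]\leq1+|N_t|/\Sigma_t$. Since $(1+|y|)\pd(y)$ is bounded, the left side of (\ref{eq:ibp}) at time $t+1$ is within $C\Gamma_t'/\Sigma_t$ of
\[
\mE\big[\sign(h+N_t)Wu\big]=\frac2{\Sigma_t}\pd\Big(\frac h{\Sigma_t}\Big)\la\phi_t,u\ra .
\]
The same holds for $V$. Average over $(x,z)=(x_0,\zeta\mu)$ for the first two terms of (\ref{eq:onestep}). For the third, average over $(\varsigma,\upsilon\zeta\mu)$ with weight $\zeta^2$.
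\end{proof}

Let $k_0=\sqrt{2/\pi}$. Since $2\pd(y)=k_0(1-y^2/2)+O(y^4)$ and $\pd$ is Lipschitz,
\[
\Sigma_t(\bar\chi_t-\chi_t)=\frac{k_0}2\Big(1-\frac{\mE\zeta^4}3\Big)\rho_t^2+O\Big(\rho_t^4+\frac{\Gamma_{t0}}{\Sigma_t}\Big).
\]
So, if $\mE\zeta^4\leq2$ and $\rho_t\leq c$, then
\begin{equation}\label{eq:gain}
\Sigma_t(\bar\chi_t-\chi_t)\geq\frac{\rho_t^2}{10}-C\frac{\Gamma_{t0}}{\Sigma_t}.
\end{equation}

\subsection{Retrieval from a weak cue -- proof of Theorem \ref{thm:dyn}}
\label{sec:proofdyn}

We choose a small absolute constant $\delta$, then a large constant $K$, and finally the constant in (\ref{eq:hyp}), which we call $1/\epsilon$. In this subsection $c$, $C$ and $O(\cdot)$ do not depend on $\delta,K,\epsilon$. The notation $o(\cdot)$ refers to $\epsilon\to0$, uniformly in the time and the other parameters. By (\ref{eq:hyp}) and (\ref{eq:par}),
\begin{equation}\label{eq:small}
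a+\kappa+\Delta=o(1),\qquad\Sigma_0^2=a^2+\Delta^2=o(a),\qquad\kappa\Delta=o(a),\qquad \frac qa\geq\frac{\sqrt a}\epsilon .
\end{equation}
By (\ref{eq:zeta}), $\|\zeta-\xi\|=o(1)$ and $\mE\zeta^4=1+o(1)$. At all times, $\|\psi_t\|+\|\Theta_t\|\leq\kappa+a+2\Delta=o(1)$.

The main task is to find a time $t\leq3+1/a$ with
\begin{equation}\label{eq:goal}
\rho_t\geq\delta\qquad\mbox{and}\qquad\|\Theta_t\|=o(\mu_t).
\end{equation}

\head{(i) The first step:} We have $\mu_0=q\sqrt b$, $\phi_0=ax_0$, $\psi_0=\Delta x_0$ and $\Theta_0=0$. By (\ref{eq:onestep}),
\begin{equation}\label{eq:first}
\phi_1=a\chi_0x_0+ax_1,\qquad\psi_1=\kappa\Delta\chi_0x_0+\Delta x_1,\qquad\Theta_1=\chi_0\Sigma_0^2x_0 .
\end{equation}
With (\ref{eq:small}) this gives $\|\psi_1\|+\|\Theta_1\|=o(a/\Sigma_0)$ and $\Sigma_1\leq2a/\Sigma_0$.

Suppose that $q\geq a$. Then $\rho_0\geq a/(2\Sigma_0)$. Since $a\leq\Sigma_0$, we get $\mu_1=\mE\,\zeta\,\mathrm{erf}(\rho_0\zeta/\sqrt2)\geq ca/\Sigma_0$. So (\ref{eq:goal}) holds at $t=1$ if $\delta$ is small.

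From now on $q<a$. Then $\rho_0\leq1$ and $\chi_0,\bar\chi_0\geq c/\Sigma_0$. Let $v=\sign(Wx_0)$. It is a unit vector orthogonal to $x_0$, and $W^*v=k_0x_0$. Define
\[
\lambda_t=\la\phi_t,x_0\ra,\qquad\hat\phi_t=\frac{\phi_t}{\lambda_t},\qquad d_t=\|\hat\phi_t-x_0\|,\qquad\tau_t=\la\hat\phi_t,v\ra,\qquad w_t=\frac{\mu_t}{\lambda_t}.
\]
The variable $\tau_t$ measures how far the crosstalk has rotated, and it will serve as a clock. Note that $|\tau_t|\leq d_t$ and $d_0=0$. By (\ref{eq:first}) and (\ref{eq:super}),
\[
\lambda_1=(1+o(1))a\chi_0,\qquad d_1=o(1),\qquad \min(w_0,w_1)\geq cq/a .
\]
Let $t_*$ be the first $t\geq1$ with $\rho_t\geq\delta$ or $d_t\geq\delta$.

\head{(ii) The next two steps:} We claim that, for $1\leq t\leq t_*$,
\begin{equation}\label{eq:rough}
\|\psi_t\|+\|\Theta_t\|=o(\lambda_t),\qquad\mbox{and, if } t\geq2,\qquad\|x_t-v\|+|\lambda_t-k_0|\leq C\delta^{1/3}.
\end{equation}
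The case $t=1$ was shown above. If (\ref{eq:rough}) holds at some $t<t_*$, then $\lambda_t\leq\Sigma_t\leq1.1\lambda_t$ and $\|\cJ x_t/\lambda_t-Wx_0\|\leq C\delta$. Splitting according to whether $|Wx_0|\leq\delta^{2/3}$ gives $\mP(x_{t+1}\neq v)\leq C\delta^{2/3}$. Hence $\phi_{t+1}=k_0x_0+O(\delta^{1/3})$, and (\ref{eq:rough}) holds at $t+1$.

Suppose that $t_*>1$. Since $\Gamma_1'=0$, (\ref{eq:onestep}) gives $\Theta_2=\chi_1(a\phi_1+\Delta\psi_1)$. Therefore
\begin{equation}\label{eq:gamma2}
\Gamma_2'=\chi_1\Sigma_0^2\leq C\Sigma_0^3/a\leq\Sigma_0,\qquad\Gamma_{20}\leq\|\Theta_2\|+\Gamma_2'=o(1).
\end{equation}
So, for $t\in\{1,2\}$ with $t<t_*$, we have $\Gamma_{t0}+\Gamma_t'=o(\Sigma_t)$ and $\chi_t\lambda_t,\bar\chi_t\lambda_t\in[1/2,1]$. By (\ref{eq:onestep}), $\phi_{t+1}=\chi_t\phi_t+o(1)$. By (\ref{eq:super}) and (\ref{eq:onestep}),
\[
\mu_{t+1}\geq\Big(\min_{s\leq t}w_s\Big)\sum_{s\leq t}\bar G_{t+1,s}\lambda_s\geq\frac13\min_{s\leq t}w_s .
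\]
We conclude that
\begin{equation}\label{eq:init}
d_t=o(1)\quad\mbox{and}\quad w_t\geq c\sqrt a/\epsilon\qquad\mbox{for } 0\leq t\leq\min(3,t_*).
\end{equation}
If $t_*\leq3$, then $\rho_{t_*}\geq\delta$, and (\ref{eq:goal}) follows from (\ref{eq:rough}). Assume now that $t_*>3$.

\head{(iii) The clock advances:} We claim that
\begin{equation}\label{eq:feedback}
\Gamma_t'\leq C\delta a\quad\mbox{and}\quad\Gamma_{t0}\leq Ca\qquad\mbox{for } 3\leq t<t_* .
\end{equation}
By (\ref{eq:gamma2}) or by induction, $\Gamma_{t-1}'\leq\Sigma_0$. Then (\ref{eq:onestep}) gives $\|V^*x_t\|\leq C(\kappa+\Sigma_0)$, so $\Delta\|V^*x_t\|=o(a)$ by (\ref{eq:small}). Hence, in $H$,
\begin{equation}\label{eq:theta}
\Theta_t=a\phi_t-a^2x_t+\Delta V^*x_t=a\lambda_tx_0+O(\delta a).
\end{equation}
Test this against $v'=v+\sign(N_0)$, which is orthogonal to $x_0$. Both $\sign(N_0)$ and $x_1$ are nondecreasing in $Wx_0$, so they have nonnegative correlation with $v$. Thus $\la v',x_1\ra\geq\mP(|N_0|>|\mu_0\zeta|)\geq c$. Also $\la v',x_s\ra\geq1/2$ for $2\leq s<t$, by (\ref{eq:rough}). Since $\Gamma_{ts}\geq0$, we obtain $c\Gamma_t'\leq\la\Theta_t,v'\ra\leq C\delta a$. Finally, $\Gamma_{t0}\leq\|\Theta_t\|+\Gamma_t'\leq Ca$. This proves (\ref{eq:feedback}).

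For the same $t$, (\ref{eq:onestep}), (\ref{eq:rough}) and (\ref{eq:feedback}) give $\phi_{t+1}=\chi_t\phi_t+av_t$ with $\|v_t-v\|\leq C\delta^{1/3}$. Consequently,
\[
\hat\phi_{t+1}-\hat\phi_t=\frac a{\lambda_{t+1}}\big(v_t-\la v_t,x_0\ra\hat\phi_t\big)=\frac a{k_0}\big(v+O(\delta^{1/3})\big).
\]
Since $1<1/k_0<2$, this yields
\begin{equation}\label{eq:clock}
a\leq\tau_{t+1}-\tau_t\leq\|\hat\phi_{t+1}-\hat\phi_t\|\leq2a,\qquad3\leq t<t_* .
\end{equation}

\head{(iv) The convex barrier:} Let $\bar\tau=\delta/3$, and for $\tau<\bar\tau$ put
\[
f(\tau)=K\sqrt a\,\Big(1-\frac\tau{\bar\tau}\Big)^{-1/2},\qquad\mbox{so that}\qquad af'=\frac{f^3}{2K^2\bar\tau}.
\]
We prove by induction that
\begin{equation}\label{eq:barrier}
\tau_t<\bar\tau\quad\mbox{and}\quad w_t\geq f(\tau_t)\qquad\mbox{for } 0\leq t\leq t_* .
\end{equation}
For $t\leq3$ this follows from (\ref{eq:init}). Suppose that it holds up to some $t$ with $3\leq t<t_*$. Then $f(\tau_t)\leq w_t\leq2\rho_t\leq2\delta$, so for large $K$
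\[
\bar\tau-\tau_t=\frac{K^2\bar\tau a}{f(\tau_t)^2}\geq4a .
\]
By (\ref{eq:clock}), $\bar\tau-\tau_{t+1}\geq(\bar\tau-\tau_t)/2>0$. Put $F=f(\tau_{t+1})$ and $F'=f'(\tau_{t+1})$. Then
\begin{equation}\label{eq:F}
K\sqrt a/2\leq F\leq\sqrt2f(\tau_t)\leq3\rho_t .
\end{equation}
The tangent to $f$ at $\tau_{t+1}$ corresponds to the vector
\[
u=(F-\tau_{t+1}F')x_0+F'v\in H .
\]
By convexity and the induction hypothesis,
\begin{equation}\label{eq:tangent}
\la u,\phi_s\ra=\lambda_s\big(F+F'(\tau_s-\tau_{t+1})\big)\leq\lambda_sf(\tau_s)\leq\mu_s\qquad\mbox{for every } s\leq t .
\end{equation}
Also, by (\ref{eq:F}) and for large $K$,
\[
a\|u\|\leq aF+2aF'\leq\frac{CF^3}{K^2\bar\tau},\qquad\la u,\phi_t\ra\geq\lambda_t(F-2aF')\geq\frac{\lambda_tF}2 .
\]
Because $\bar G\geq0$, we may insert (\ref{eq:tangent}) into (\ref{eq:super}). Using (\ref{eq:onestep}) and (\ref{eq:feedback}), we obtain
\[
\mu_{t+1}\geq\bar\chi_t\la u,\phi_t\ra-Ca\|u\|,\qquad
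\lambda_{t+1}F=\la u,\phi_{t+1}\ra\leq\chi_t\la u,\phi_t\ra+Ca\|u\| .
\]
Subtract, and apply (\ref{eq:gain}), (\ref{eq:feedback}) and (\ref{eq:F}). For large $K$,
\[
\mu_{t+1}-\lambda_{t+1}F\geq\frac{\rho_t^2}{10\Sigma_t}\la u,\phi_t\ra-Ca\|u\|\geq\Big(c-\frac C{K^2\bar\tau}\Big)F^3\geq0 .
\]
This proves (\ref{eq:barrier}).

By (\ref{eq:init}), (\ref{eq:clock}) and (\ref{eq:barrier}), we have $t_*\leq3+1/a$ and $d_{t_*}\leq2\tau_{t_*}+o(1)<\delta$. Hence $\rho_{t_*}\geq\delta$, and (\ref{eq:goal}) holds at $t_*$ by (\ref{eq:rough}).

\head{(v) Completion of retrieval:} Suppose that (\ref{eq:goal}) holds at $t$, and let $Z=N_t/\Sigma_t$. Then $\cJ x_t/\mu_t=\xi+Z/\rho_t+o(1)$ in $H$. The density of $\xi+Z/\rho$ on $[-1/2,1/2]$ is bounded uniformly in $\rho>0$. So $x_{t+1}=\sign(\rho_t\xi+Z)+o(1)$ in $H$. With $P(\rho)=2\int_0^\rho\pd$, it follows that
\[
\la\xi,x_{t+1}\ra=P(\rho_t)+o(1),\qquad\mu_{t+1}=P(\rho_t)+o(1),\qquad\Sigma_{t+1}\leq2\pd(\rho_t)+o(1).
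\]
Now
\[
\frac{P(\rho)}{2\pd(\rho)}=\int_0^\rho e^{(\rho^2-y^2)/2}dy\geq\rho+\frac{\rho^3}3 .
\]
As long as $P(\rho_t)<1-\delta_0/2$, the ratio $\rho_t$ is bounded. Hence $\rho_{t+1}\geq\rho_t+\delta^3/4$, and (\ref{eq:goal}) holds at $t+1$. After a bounded number of steps we reach a time $t_0$ with $\la\xi,x_{t_0}\ra\geq1-\delta_0$. By Proposition \ref{prop:limit}, $\err(\x(t_0))\leq\delta_0$ with probability tending to one. Since $\sigma=o(1)$, Lemma \ref{lem:trap} controls all later times. \qed

\subsection{Converse -- proof of Theorem \ref{thm:opt}(a),(b)}
\label{sec:converse}

We start with a scalar estimate.

\begin{lemma}\label{lem:scalar}
Let $U=\sqrt\gamma\,\zeta+Z$, with $Z$ standard normal and independent of $\cF_0$, and let $R=\mE[\zeta-\sqrt\gamma Z\,|\,x_0,U]$. If $\gamma,q\leq c$, then, uniformly in $M$ and $r$,
\[
\|R\|^2\leq(1+C\gamma+Cq)\big(q^2+\tfrac23\gamma^3\big),\qquad\|\mE[\xi|x_0,U]\|^2\leq(1+C\gamma+Cq)(q^2+\gamma).
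\]
\end{lemma}
\begin{proof}
Let $\mE_0$ refer to the law under which $x_0$ is a fair sign and $U$ is an independent standard normal. Given $(\xi,\zeta)$, the density of $(x_0,U)$ with respect to that law is
\[
\ell=(1+qx_0\xi)e^{\sqrt\gamma\zeta U-\gamma\zeta^2/2}=(1+qx_0\xi)\sum_{j\geq0}\frac{\gamma^{j/2}\zeta^j}{j!}\mathrm{He}_j(U).
\]
By Jensen's inequality, $\mE_{\xi,\zeta}\ell\geq(1-q)e^{-\gamma/2}$. So, for a function $X$ of $(\xi,\zeta,U)$,
\[
\|\mE[X|x_0,U]\|^2\leq\frac{e^{\gamma/2}}{1-q}\,\mE_0\big(\mE_{\xi,\zeta}X\ell\big)^2 .
\]
For $X=\zeta-\sqrt\gamma Z$ we have $X\ell=\zeta\ell-\partial_\zeta\ell$. By the symmetry of $(\xi,\zeta)$ and Hermite orthogonality, the last expectation equals
\[
\sum_{j\ \mathrm{odd}}\frac{\gamma^j}{j!}\big(\mE[\zeta^{j+1}-j\zeta^{j-1}]\big)^2+q^2\sum_{j\ \mathrm{even}}\frac{\gamma^j}{j!}\big(\mE\,\xi[\zeta^{j+1}-j\zeta^{j-1}]\big)^2 .
\]
By (\ref{eq:zeta}), the terms $j=0,1,3$ are at most $q^2$, $0$ and $\frac23\gamma^3$, and the other terms sum to $O(q^2\gamma^2+\gamma^5)$. The same expansion with $X=\xi$ gives the second bound.
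\end{proof}

It suffices to argue along sequences of parameters with $q\to0$ and, for (b), $Mr^2\to\infty$. We may pass to subsequences. The $o(1)$ terms below are uniform in the decoder and the time. Put $\gamma_*=(3q^2/4)^{1/3}$. Calculus gives
\begin{equation}\label{eq:nu}
q^2+\tfrac23\gamma^3\geq\nu\gamma\quad\mbox{for all }\gamma\geq0,\qquad\mbox{with equality at }\gamma=\gamma_* .
\end{equation}

\head{(i) A sufficient statistic:} Call a pair $(h,h')\in H\oplus H$ \emph{$t$-admissible} if
\[
\la h,\phi_s\ra+\la h',\psi_s\ra=\mu_s\qquad\mbox{for all } s<t .
\]
Let $\gamma_t$ be the least value of $\|h\|^2+\|h'\|^2$ over such pairs, so $\gamma_0=0$. We will prove by induction that $\gamma_t\leq\gamma_*$.

Assume this at time $t$. Write $\gamma=\gamma_t$, and let $(h,h')$ be the minimizer. It lies in the span of the $(\phi_s,\psi_s)$, $s<t$. Put $Z=(Wh+Vh')/\sqrt\gamma$ and $U=\sqrt\gamma\zeta+Z$. Then $U$ is a linear combination of the $Y_s$, $s<t$. The variables $Y_s-\mu_sU/\sqrt\gamma=N_s-\mu_sZ/\sqrt\gamma$ are Gaussian and uncorrelated with $Z$, hence independent of $(\cF_0,Z)$. So conditioning a function of $(\xi,\zeta,Z)$ on $\cG_t$ is the same as conditioning it on $(x_0,U)$. If $\gamma=0$, we condition on $x_0$ alone.

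By Lemma \ref{lem:scalar}, if $|x_t|\leq1$, then $\la\xi,x_t\ra\leq(1+o(1))\sqrt{\gamma_*}\leq q^{1/3}$. So the induction will prove the theorem. The same lemma and (\ref{eq:nu}) show that
\begin{equation}\label{eq:R}
R=\mE[\zeta-Wh-Vh'\,|\,\cG_t]\qquad\mbox{satisfies}\qquad\|R\|^2\leq(1+o(1))\nu\gamma_* .
\end{equation}
The projection of $R$ onto the ranges of $W$ and $V$ is $\la R,Z\ra Z$. Since $\la R,U\ra=\la\zeta-\sqrt\gamma Z,U\ra=0$, we have $\la R,Z\ra=-\sqrt\gamma\la R,\zeta\ra$. Thus
\begin{equation}\label{eq:VR}
\|V^*R\|\leq\sqrt\gamma\,\|R\|,
\end{equation}
which is also true when $\gamma=0$.

\head{(ii) One more multiplication:} Every solution $(u,u')$ of
\begin{equation}\label{eq:lin}
au+(\Delta-bV)u'=R
\end{equation}
is $(t+1)$-admissible. Indeed, let $s\leq t$, and suppose that the constraints before $s$ hold. By (\ref{eq:G}),
\[
\la Wu+Vu',x_s\ra=\sum_{j<s}G_{sj}\mu_j=\la Wh+Vh',x_s\ra .
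\]
Since $x_s$ is $\cG_t$-measurable, (\ref{eq:lin}) and (\ref{eq:R}) then give
\[
\la u,\phi_s\ra+\la u',\psi_s\ra=\la Wu+Vu'+R,x_s\ra=\la\zeta,x_s\ra=\mu_s .
\]
The choice $(u,u')=(R/a,0)$ yields $\gamma_{t+1}\leq(1+o(1))\nu\gamma_*/\alpha$. This closes the induction when $\alpha\geq(1+\epsilon)\nu$, and proves (a).

\head{(iii) The effect of finite $M$:} For (b), we may now assume that $\alpha\leq2\nu$, so $a\to0$. We may also assume that $\alpha/(Mr^4)\to\vartheta\in[0,\infty]$. If $\vartheta>0$, then $r^2=Mr^4/(Mr^2)\to0$. In all cases, (\ref{eq:par}) shows that $\kappa\to0$ and $\Delta^2,\theta^2\to\vartheta$.

If $\vartheta>1$, take $u=0$ and $u'=(\Delta-bV)^{-1}R$. Then $\gamma_{t+1}\leq\|R\|^2/(\Delta-b)^2=o(\gamma_*)$, and the induction closes.

Let $\vartheta\leq1$. Write $\Sigma(x)^2=\|\phi(x)\|^2+\|\psi(x)\|^2$. Let $\varrho\leq1$ be the least constant with $\|\phi(x)\|\leq\varrho\Sigma(x)$ on $\mathrm{span}(x_0,\dots,x_t)$. For $x$ in this span, (\ref{eq:G}) gives $(W^*x,V^*x)=(\phi(x'),\psi(x'))$ with $x'$ in the span, and $\Sigma(x')\leq\|x\|$. Hence $\|\phi(x)\|\leq(\varrho+a)\|x\|$. Also $\|\psi(x)\|\geq(\Delta-\kappa)_+\|x\|$. Therefore
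\[
\varrho^2\leq\frac{(\varrho+a)^2}{(\varrho+a)^2+(\Delta-\kappa)_+^2},\qquad\mbox{which forces}\qquad\varrho^2\leq1-\vartheta+o(1).
\]
By the Riesz representation theorem, $\sqrt{\gamma_{t+1}}$ is the supremum of $\la\zeta,x\ra/\Sigma(x)$ over the span. So every solution of (\ref{eq:lin}) gives $\sqrt{\gamma_{t+1}}\leq\varrho\|u\|+\|u'\|$.

If $\vartheta=1$, use $(R/a,0)$. If $\vartheta<1$, put $e=R-VV^*R$ and $S=\sum_{j\geq0}\theta^jV^je$. Since $V^*e=0$, the terms of $S$ are orthogonal, and $\|S\|^2\leq\|R\|^2/(1-\theta^2)$. Moreover, $e=(1-\theta^2)S+\theta(\theta-V)S$. So (\ref{eq:lin}) is solved by
\[
u=\frac{(1-\theta^2)S+VV^*R}a,\qquad u'=\frac{\theta S}b .
\]
In both cases, using (\ref{eq:VR}) and $a\to0$, we obtain
\begin{equation}\label{eq:step}
\gamma_{t+1}\leq\big((1-\vartheta)^2+o(1)\big)\frac{\|R\|^2}\alpha .
\end{equation}
Finally, $\alpha\geq(1+\epsilon)\alpha_*$ and (\ref{eq:astar}) give
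\[
\frac\alpha\nu\geq(1+\epsilon)\Big(1-\frac\vartheta{1+\epsilon}\Big)^2-o(1).
\]
With (\ref{eq:R}) and (\ref{eq:step}), this yields $\gamma_{t+1}\leq\big(\frac1{1+\epsilon}+o(1)\big)\gamma_*\leq\gamma_*$. \qed

\subsection{A matching decoder -- proof of Theorem \ref{thm:opt}(c)}

Again let $q\to0$ and $Mr^2\to\infty$. By (\ref{eq:par}), (\ref{eq:astar}) and $\alpha\leq(1-\epsilon)\alpha_*$,
\begin{equation}\label{eq:below}
a\to0,\qquad\theta^2\leq1-\epsilon,\qquad\frac\alpha{(1-\theta^2)^2}\leq(1-\epsilon)\nu .
\end{equation}
Let $\cA$ be the closure in $H$ of the variables produced by Lipschitz decoders. It is a linear space that contains $x_0$ and is invariant under $\cJ$ and under Lipschitz maps. By truncation, it contains every square-integrable polynomial in any one of its elements.

\head{(i) Linear filtering:} Let $e\in\cA$ satisfy $\|e\|=1$, $W^*e=V^*e=0$ and $\mu=\la\zeta,e\ra>0$. Define
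\[
z_0=e,\qquad z_{j+1}=\mu\zeta+W\phi(z_j)+V\psi(z_j),\qquad S_j=\sum_{i\leq j}z_i .
\]
By induction, $\la\zeta,z_j\ra=\mu$, $\phi(z_j)=aS_j$ and $\psi(z_j)=\Delta\sum_{i\leq j}\kappa^{j-i}z_i$. So $\Theta(z_j)$ is a combination of earlier $z_i$, and $z_{j+1}=\cJ z_j-\Theta(z_j)\in\cA$. Summing the recursion gives
\[
S_{j+1}=e+\Delta V\sum_{i\leq j}\kappa^{j-i}S_i+aW\sum_{i\leq j}S_i+(j+1)\mu\zeta .
\]
Let $T=\lceil a^{-1/2}\rceil$ and $\bar S=\max_{j\leq T}\|S_j\|$. Since $e$ is orthogonal to the range of $V$,
\[
\bar S\leq\sqrt{1+\theta^2\bar S^2}+aT\bar S+T\mu .
\]
The function $y-\sqrt{1+\theta^2y^2}$ vanishes at $(1-\theta^2)^{-1/2}$ and has slope at least $1-\theta$. Since $aT\to0$,
\[
\Phi:=a\bar S\leq(1+o(1))\frac a{\sqrt{1-\theta^2}}+\mu .
\]
The numbers $p_j=\|\psi(z_j)\|$ satisfy $p_0\leq1$ and $p_{j+1}\leq\kappa p_j+\Delta(\mu^2+\Phi^2+p_j^2)^{1/2}$ for $j<T$. The right side is increasing in $p_j$, and is a contraction with rate $\kappa+\Delta=1-b(1-\theta)$. Its fixed point $p$ satisfies $p^2=\theta^2(\mu^2+\Phi^2)/(1-\theta^2)$. Hence $p_T\leq p+o(a)$.

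The Gaussian part of $z_{T+1}$ has variance at most $\Phi^2+p_T^2$. After normalization, we have found $\sqrt{\gamma'}\zeta+Z'\in\cA$, where $Z'$ is a standard normal of the form $Wu+Vu'$ and
\begin{equation}\label{eq:filter}
\frac1{\sqrt{\gamma'}}\leq(1+o(1))\frac a{(1-\theta^2)\mu}+C_\epsilon .
\end{equation}

\head{(ii) Cubic amplification:} Suppose that $U=\sqrt\gamma\zeta+Z\in\cA$ is of this form, with $\gamma\leq c$. Let
\[
\tilde e=qx_0-\tfrac13\gamma^{3/2}\big(U^3-3(1+\gamma)U\big),\qquad e=\tilde e/\|\tilde e\| .
\]
Since $\mE U^2=1+\gamma$, integration by parts gives $W^*e=V^*e=0$. Direct computation gives
\[
\la\zeta,\tilde e\ra=q^2\sqrt b+\Big(1-\frac{\mE\zeta^4}3\Big)\gamma^3,\qquad\|\tilde e\|^2\leq(1+C\gamma)\Big(q^2+\frac23\gamma^3\Big).
\]
Here $b\to1$ and $\mE\zeta^4\to1$. By (\ref{eq:nu}), $\mu^2\geq(1-o(1)-C\gamma)\nu\gamma$. So (\ref{eq:filter}) and (\ref{eq:below}) give
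\[
\sqrt{\gamma/\gamma'}\leq\sqrt{1-\epsilon}\,(1+o(1)+C\gamma)+C_\epsilon\sqrt\gamma\leq1-\epsilon/4
\]
whenever $\gamma\leq\bar\gamma$, where $\bar\gamma>0$ depends only on $\epsilon$.

Start with $e=x_0$, which produces some $\gamma>0$, and repeat the two operations. After finitely many rounds, $\gamma\geq\bar\gamma$. Since $\|\zeta-\xi\|\to0$, the truncation of $U$ to $[-1,1]$ has overlap at least $2c_\epsilon$ with $\xi$. This truncation is a limit of decoder outputs, so $\ov\geq c_\epsilon$. \qed

\subsection{Specialization $q=r$ -- new examples}

\begin{corollary}\label{cor:gen}
There is $c>0$ such that, for $r\leq c$ and every $M\geq r^{-10/3}$,
\[
c\,r^{4/3}\leq\alpha_g(M,r)\leq1.66\,r^{4/3}.
\]
The dynamics retrieves the archetype from a new example at every load $\alpha\leq cr^{4/3}$.
\end{corollary}
\begin{proof}
We have $Mr^4\geq r^{2/3}$ and $Mr^{8/3}\geq r^{-2/3}$. So (\ref{eq:hyp}) holds with $q=r$ whenever $\alpha\leq cr^{4/3}$. The upper bound is Theorem \ref{thm:opt}(a), since $(9/2)^{1/3}=1.6509\ldots$.
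\end{proof}

In this range of $M$, Lemma \ref{lem:trap} gives local retrieval for all $\alpha\leq c\min(1,Mr^4)$, and in particular for $\alpha\leq cr^{2/3}$. The local capacity therefore exceeds the generalization capacity by a factor of at least $cr^{-2/3}$. Adding examples does not remove this gap.

For the best decoder, solving (\ref{eq:astar}) with $q=r$ gives
\[
\alpha_*=\frac{4\nu}{\big(1+\sqrt{1+4\nu/(Mr^4)}\big)^2},\qquad\nu=(9/2)^{1/3}r^{4/3}.
\]
This is asymptotic to the spectral value $Mr^4$ of \cite{AglMFV26} only when $M\ll r^{-8/3}$. For $M\gg r^{-8/3}$ it saturates at $(9/2)^{1/3}r^{4/3}$.

\subsection{Special case $r=1$ -- the classical Hopfield model}

For $r=1$, the matrix $J$ is the classical Hebbian matrix and does not depend on $M$. We may therefore take $M$ arbitrarily large in both theorems. Since $(2/9)^{1/4}=0.6865\ldots$, we obtain the following.

\begin{corollary}\label{cor:classical}
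Consider the Hopfield model with $\lfloor\alpha n\rfloor$ independent binary patterns, $\alpha\leq c$, and a random cue of overlap $q$.
\begin{itemize}
\item[(a)] If $q\geq C\alpha^{3/4}$, then with probability tending to one, the synchronous dynamics has error fraction at most $10^{-3}$ at all times $t\geq C/\sqrt\alpha$, and at most $e^{-c/\alpha}$ at all times $t\geq C/\alpha$.
\item[(b)] If $q\leq0.68\,\alpha^{3/4}$, its limiting overlap with the pattern is at most $\alpha^{1/4}$ at every fixed time.
\item[(c)] As $\alpha\to0$, the critical cue overlap at which some first-order decoder reaches a nonvanishing overlap is $\big((2/9)^{1/4}+o(1)\big)\alpha^{3/4}$.
\end{itemize}
\end{corollary}

\section{Conclusion}

At small load, the basin of attraction of a Hebbian memory extends down to cues of overlap of order $\alpha^{3/4}$. For a network trained on enough examples of quality $r$, this makes the generalization capacity of order $r^{4/3}$, far below the capacity suggested by local or spectral criteria. The sign dynamics attains this order, and no first-order decoder can improve on it by more than a constant factor.

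Three questions remain open. First, the failure statements take $n\to\infty$ before $t\to\infty$, so they do not exclude retrieval after a number of steps that grows with $n$. Second, Theorem \ref{thm:dyn} concerns synchronous updates, and we have not treated updates of one neuron at a time. Third, for $r^{-2}\ll M\ll r^{-10/3}$, Theorem \ref{thm:opt} determines the threshold of the best decoder, but we do not know whether the sign dynamics attains its order. In that range the feedback $\Delta^2$ of the sampling noise exceeds $\sqrt\alpha$ near the threshold, and it could stop the clock used in our proof.

\appendix

\section{Proof of Proposition \ref{prop:limit}}
\label{app:limit}

All parameters are fixed in this appendix. The vector $(\g_i^{(l,k)})_{k\leq M}$ has covariance $(1-r^2)I+r^2{\bf 1}{\bf 1}^T$, with eigenvalues $L$ and $1-r^2$. As in \cite{Sto26}, we diagonalize this covariance. Doing so for each $l\geq2$ gives
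\begin{equation}\label{eq:split}
J=\frac1{Ln}\sum_{k}\g^{(1,k)}\big(\g^{(1,k)}\big)^T+XX^T+\kappa BB^T-\frac{mM}{Ln}I,
\end{equation}
where $X=X_1$, $B=[X_2,\dots,X_M]$, and each $X_k$ is $n\times(m-1)$. The vectors $\sqrt n\,((X_k)_{il})_{k\leq M}$ are i.i.d.\ over $(i,l)$, bounded and centered, with identity covariance. They are independent of the local data. The norms of $X$ and $B$ are bounded with probability tending to one. If $\Delta=0$, then $V$ never enters the recursion, and we omit $B$ and $V$.

Call a vector \emph{polynomial} if it is built from functions of the local data by a fixed number of linear combinations, coordinatewise products, and multiplications by $XX^T$ and $BB^T$. Its \emph{limit} is the element of $H$ obtained by the substitutions
\begin{equation}\label{eq:subst}
XX^T\mapsto(W+a)(W^*+a),\qquad BB^T\mapsto(V+a')(V^*+a'),\qquad a'=\sqrt{\alpha(M-1)}.
\end{equation}
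We first show that the joint empirical moments of polynomial vectors converge in probability to the moments of their limits.

\head{(i) Gaussian matrices:} We use state evolution in the form of \cite[Theorem 2.10 and Appendix F]{Yang20}, which extends \cite{BM11}. It applies to any finite computation built from i.i.d.\ initial data, polynomial coordinatewise maps, and multiplications by independent matrices with i.i.d.\ $N(0,1/n)$ entries and by their transposes. It states that empirical moments converge to the moments of variables $Z_u$ defined as follows. Coordinatewise maps act on the $Z_u$ directly. If $u$ has dimension $(\beta+o(1))n$, then
\[
Z_{Au}=\hat Z_{Au}+\beta\sum_wZ_w\,\mE\frac{\partial Z_u}{\partial\hat Z_{A^Tw}},
\]
where the sum runs over the earlier products $A^Tw$. The $\hat Z$ are centered Gaussians with $\mE\hat Z_{Au}\hat Z_{Au'}=\beta\,\mE Z_uZ_{u'}$. The families attached to different matrices, with $A$ and $A^T$ counted as different, are independent of each other and of the initial data.

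For a polynomial vector with limit $p$, write $\hat Z_{X^Tp}=Sp$, where $S$ is a linear isometry. We claim that $Z_{X^Tp}=S\phi(p)/a$, and that $\hat Z_{XX^Tp}$ may be identified with $W\phi(p)$. Suppose that this is true for the earlier products. Integration by parts gives $W^*p=\sum_w\phi(w)\,\mE[\partial p/\partial W\phi(w)]$. Hence $Z_{X^Tp}=Sp+SW^*p/a=S\phi(p)/a$. The rule with $\beta=a^2$ now gives the required covariance, and $Z_{XX^Tp}=W\phi(p)+a\phi(p)$. This is the first substitution in (\ref{eq:subst}). The second is obtained in the same way.

\head{(ii) Binary examples:} The coordinate average of a polynomial vector is a linear combination of sums over the labelings of finite bipartite trees. The vertices are labeled by neurons $i$ and archetypes $l$. Each edge carries an entry of some $\sqrt nX_k$, and neuron vertices carry bounded functions of the local data. A tree with $2j$ edges has the prefactor $n^{-1-j}$.

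Group the labelings by the graph obtained after identifying equal labels. The expectation vanishes unless each edge of that graph is covered at least twice. The graph is connected, so it then has at most $j+1$ vertices. Equality holds only when it is a tree with each edge covered exactly twice. These leading terms involve only covariances, and the other terms are $O(1/n)$. So the expectation agrees with the Gaussian one up to $o(1)$.

For the variance, take two copies of the tree. Pairs of labelings with disjoint labels have zero covariance. The other pairs form a connected graph, which has at most $2j+1$ vertices if the covariance is nonzero. The variance is therefore $O(1/n)$, for both laws of the entries. Together with (i), this proves the convergence of moments.

\head{(iii) Approximation:} Let $\cQ_0=H_0$, and let $\cQ_{t+1}$ be the algebra generated by $\cQ_t$, $W\cQ_t$ and $V\cQ_t$. By density of Gaussian polynomials, $\cQ=\bigcup_t\cQ_t$ is dense in $H$. Integration by parts shows that $W^*$ and $V^*$ map $\cQ_t$ into $\cQ_{t-1}$, where $\cQ_{-1}=\{0\}$. We also have
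\[
aWu=(W+a)(W^*+a)u-WW^*u-aW^*u-a^2u,
\]
and likewise for $V$. By induction on $t$, the limits of polynomial vectors are exactly the elements of $\cQ$.

Two polynomial vectors with the same limit differ by $o(1)$ in the norm $\|\cdot\|_n=n^{-1/2}\|\cdot\|_2$. So any finite family of polynomial vectors is, up to $o(1)$, a polynomial function of vectors whose limits are local variables and jointly Gaussian variables. The law of those limits is determined by its moments. Hence the joint empirical laws of polynomial vectors converge in the quadratic Wasserstein distance.

Say that a sequence of vectors $\x$ \emph{represents} $x\in H$ if, for each $\epsilon>0$, there is a polynomial vector ${\bf p}$ with limit $p$ such that $\|x-p\|<\epsilon$ and $\mP(\|\x-{\bf p}\|_n<\epsilon)\to1$. The joint empirical laws of such sequences converge as well.

Representation is preserved by $XX^T$ and $BB^T$, because their norms are bounded. It is also preserved by a Lipschitz map $f$. Indeed, approximate its arguments by polynomial vectors ${\bf p}$, approximate $f(p)$ by some $p'\in\cQ$, and use $\|f({\bf p})-{\bf p}'\|_n\to\|f(p)-p'\|$. A bounded, almost everywhere continuous map lies between two Lipschitz maps that are arbitrarily close in $L^2$ of the limiting law. So it preserves representation too.

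Finally, the first term of (\ref{eq:split}) acts as $x\mapsto L^{-1}\sum_kg_k\la g_k,x\ra$. If $x$ is a function of $(\zeta,x_0,\omega,W,V)$, then $\la g_k,x\ra$ does not depend on $k$, and this equals $\la\zeta,x\ra\zeta$. By induction, every $x_t$ is such a function. Since $a^2+\kappa a'^2=\alpha M/L$, the remaining terms of (\ref{eq:split}) and (\ref{eq:subst}) give (\ref{eq:J}). \qed

\section{Proof of Lemma \ref{lem:trap}}
\label{app:trap}

Let $Q$ be an $n_1\times n_2$ matrix with independent centered entries whose sub-Gaussian norms are at most $C$. Then $\|Q\|\leq C(\sqrt{n_1}+\sqrt{n_2}+y)$ with probability at least $1-2e^{-y^2}$ \cite[Theorem 4.4.5]{Ver18}. If the entries have a common variance, then $\|QQ^T-\mE QQ^T\|\leq C(n_1+\sqrt{n_1n_2})$ with probability at least $1-2e^{-cn_1}$ \cite[Remark 5.40]{Ver12}. All bounds below hold with probability tending to one.

Let $A$ be the $n\times m$ matrix with columns $\sum_k\g^{(l,k)}/\sqrt{ML}$. Its entries are independent copies of $\zeta$. Let $E$ have the columns $\g^{(l,k)}-r\bxi^{(l)}$. Let $\Pi$ project $\mR^{mM}$ onto the vectors that are constant on each block of $M$ examples. Then
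\[
J=\frac1nAA^T+D,\qquad D=\frac1{Ln}\big(EE^T-E\Pi E^T-mMI\big).
\]
Condition on the archetypes, and apply the two bounds to $E$ and to its normalized block sums. This gives
\[
\|D\|\leq C\Big(\alpha+\frac{1+\sqrt{\alpha M}}L\Big)\leq C\sigma .
\]
We also have $\|A\|\leq C\sqrt n$. A union bound over supports gives
\[
\|A^T\z\|_2\leq C\sqrt n\Big(\sqrt\alpha+\sqrt{\delta_0\log(e/\delta_0)}\Big)\|\z\|_2
\]
for all $\z$ with at most $\delta_0n$ nonzero coordinates. For small $\delta_0$ and $\sigma$, all such $\z$ therefore satisfy $\|J\z\|_2\leq\|\z\|_2/8$.

Take $\z=\x-\bxi$, so that $\|\z\|_2^2=4n\err(\x)$. At most $n\err(\x)/4$ coordinates have $|(J\z)_i|\geq1/2$. Any other coordinate at which $\sign(J\x)$ is wrong has $\bxi_i(J\bxi)_i\leq1/2$. By Proposition \ref{prop:limit} with $q=1$, the fraction of those coordinates converges to
\[
\mP\Big(\frac rL\sum_{k=1}^M\xi g_k+\sqrt{\alpha+\Delta^2}\,Z\leq\frac12\Big),
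\]
where $Z$ is an independent standard normal. The first term has mean $b\geq0.9$. By Hoeffding's inequality and the Gaussian tail bound, the probability is at most
\[
e^{-0.02Mr^2}+e^{-0.02/(\alpha+\Delta^2)}\leq2e^{-0.02/\sigma^2}.
\]
Decreasing $c$ completes the proof. \qed

\end{document}
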